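# How Precisely Can Softmax Transformers Multiply? Error Floors and Rates at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) proved that one causal softmax attention head cannot square or multiply its inputs exactly on all inputs. We extend this to a quantitative statement for Transformers of every depth. First, we show that a Transformer with weights of norm $B$ has mean squared error at least $B^{-\kappa}$, where $\kappa$ depends only on its size. The model may have many heads, arbitrary masks, MLPs and LayerNorms. Second, we show that a power law is the right form: $L$ layers of $H$ heads attain the exponent $(2H+1)^L-1$. With constant weights, $O(\log\log(1/\epsilon))$ single-head layers reach error $\epsilon$, and three layers reach $2^{-26}$. Finally, we prove matching bounds for attention-only models of unlimited width and head count. At depth $L$ and norm $B$, their optimal error is $\exp(-\exp(B^{\Theta(L^2)}))$.

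## 1 Introduction

Iterative solvers for least squares are built from linear maps and products. A sequence model can run such a solver to machine precision only if it can multiply to machine precision. Liu et al. (2025) found that trained softmax Transformers multiply poorly. Their Theorem 3.1 gives theoretical support: a single causal attention head cannot equal SQUARE or MULTIPLY on every input.

That theorem leaves open what happens with more layers or heads. It also concerns exact equality on an unbounded domain, whereas numerical work asks for small error on a bounded one. We address both points in three steps.

- **We prove an error floor for every finite architecture.** A softmax Transformer agrees with SQUARE, MULTIPLY or the least squares gradient only on a set of measure zero. Its mean squared error (MSE) is at least an explicit inverse power of its norm (Theorem 3.1).

- **We show that depth lowers the floor doubly exponentially.** An attention score can hold the exact residual $xy-z$ of an estimate $z$. Feeding this residual back cubes the error in each single-head layer (Theorem 4.1).

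- **We determine the floor when size is unlimited.** For attention-only models of bounded norm, no number of heads drives the error to zero. Its double logarithm is $B^{\Theta(L^2)}$ (Theorem 5.1). For one layer, we also determine the dependence on the number of heads up to logarithmic factors (Theorem 5.2).

In summary, the obstruction to exact multiplication holds at every depth, but it does not prevent small Transformers from multiplying to machine precision.

## 2 Measuring the precision of softmax attention

### 2.1 Problem formulation and related work

**Models.** An input $u\in\mathbb R^{N\times D}$ has rows $u_1,\dots,u_N$, and we prepend a start token $u_0=0$. Tokens are embedded as $h_i=u_iW_{\rm in}+p_i\in\mathbb R^d$. Each of $L$ layers, with its own weights, applies $H$ heads:

$$
s^r_{ij}=h_iQ_rh_j^\top,\qquad
\pi^r_{ij}=\frac{\exp(s^r_{ij}+M^r_{ij})}{\sum_k\exp(s^r_{ik}+M^r_{ik})},\qquad
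h_i\leftarrow h_i+\sum_{r=1}^H\sum_j\pi^r_{ij}\,h_jV_r .
$$

The *offsets* $M^r_{ij}\in\mathbb R\cup\{-\infty\}$ are arbitrary, provided each row has a finite entry. They cover masks and position biases.

A layer may then apply an MLP $h_i\leftarrow h_i+\phi(h_iW_1+b_1)W_2+b_2$ with $m$ hidden units. The activation $\phi$ is ReLU or $y\mapsto y/(1+e^{-ay-by^3})$ with $|a|,|b|\le2$. The latter includes SiLU and the tanh form of GELU. LayerNorm or RMSNorm may precede or follow any sublayer. The output is $T(u)_i=h_iW_{\rm out}$. A model without MLPs and normalization is *attention-only*.

The layer in the theorem of Liu et al. is a special case. Mask out the start token, store their value bias in $p_i$, and write the head's output to fresh coordinates.

**Resources.** The *size* is $S=LH(N+1)^2(d+m+D)^2$. A model has *norm at most* $B\ge2$ if the following hold.

- Each column of $W_{\rm in},W_{\rm out},W_1,W_2$ has $\ell_1$ norm at most $B$.
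- The absolute values of the entries of each $Q_r$ sum to at most $B$.
- In each layer and for each $c$, the $c$-th columns of $V_1,\dots,V_H$ have total $\ell_1$ norm at most $B$.
- Entries of the $p_i$, of MLP biases, and of normalization gains and biases are at most $B$ in absolute value. Normalization stabilizers $\epsilon_0$ lie in $[1/B,B]$.

Offsets do not count towards the norm.

**Tasks.** Let $x_i,y_i$ be two specified entries of $u_i$. MULTIPLY asks for $x_iy_i$, and SQUARE is the case where the two entries coincide. The gradient task asks for an entry of $\mathbf A^\top(\mathbf A\mathbf x-\mathbf b)$, where $\mathbf A,\mathbf b,\mathbf x$ occupy distinct entries of $u$. *Uniform error* means the supremum of the error over the cube $[-1,1]^{N\times D}$.

**Prior work.** Known approximate multipliers linearize a smooth nonlinearity using large weights (De Ryck et al., 2021; Giannou et al., 2023), or use $O(\log(1/\epsilon))$ ReLU layers (Yarotsky, 2017). We know of no earlier quantitative lower bound for multiplication by deep softmax Transformers. Appendix A gives further context and the origins of our tools.

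### 2.2 Outline

Section 3 bounds the error of a model of given size. Section 4 constructs precise models, and Section 5 removes the limit on size. Formal statements and all proofs are in Appendix B.

## 3 Softmax Transformers of every depth have a precision floor

**Theorem 3.1 (Informal version of Theorem B.4).** *For SQUARE, MULTIPLY and the gradient task, every Transformer of size $S$ and norm at most $B$ satisfies*

$$\mathrm{MSE}\ \ge\ B^{-\kappa},\qquad \kappa=2^{O(S^2\log S)},$$

*on uniform or Gaussian inputs. It is exactly correct only on a set of measure zero.*

**Why exactness fails.** Fix the pattern of active ReLUs. The resulting model is real analytic everywhere. It grows at most linearly, because values are only ever multiplied by weights and bounded gates. It therefore cannot agree with a quadratic or a cubic on an interval.

**Why the failure is quantitative.** Along a line of inputs, the attention weights solve a polynomial differential equation. This limits how many derivatives of the error can vanish at one point. A sum of squares of these derivatives is then a positive integer polynomial on a compact set, and its minimum has an effective lower bound.

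## 4 A few softmax layers multiply to machine precision

Let a token with estimate $z$ give itself the score $xy/2$ and give the start token the score $z/2$. With values $+4$ and $-4$, one residual head performs

$$z\leftarrow z+4\tanh\big((xy-z)/4\big). \tag{1}$$

This iteration converges cubically to $xy$. More heads raise its order.

**Theorem 4.1 (Informal version of Theorem B.8).** *For each $\beta\ge2$, a causal Transformer with $L$ layers and $H$ heads computes MULTIPLY with uniform error at most $\beta^{\,1-(2H+1)^L}$. Its width and norm do not depend on $L$, and its norm is $O(\beta)$ for fixed $N$ and $H$.*

With $H=1$ and $\beta=2$, three layers give error $2^{-26}$ and four give $2^{-80}$. These are below the unit roundoff of `float32` and `float64`, respectively. Rounding errors in (1) do not accumulate (Remark B.9).

Theorems 3.1 and 4.1 have two consequences for architectures wide enough to hold the construction.

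- **Scaling the weights.** At fixed size, the optimal error is $B^{-\Theta(1)}$ as $B\to\infty$. Polynomial growth of the weights is necessary and sufficient.
- **Scaling the depth.** At fixed width, head count and sufficiently large fixed norm, depth $O(\log\log(1/\epsilon))$ suffices for error $\epsilon$. Depth $\Omega\big(\sqrt{\log\log(1/\epsilon)/\log\log\log(1/\epsilon)}\big)$ is necessary.

## 5 Norm and depth determine the floor at unlimited size

Let $E(L,H,B)$ be the infimum of the uniform error on MULTIPLY or SQUARE over attention-only models with $L$ layers, at most $H$ heads per layer, and norm at most $B$. Width and offsets are unrestricted. We write $H=\infty$ to allow any finite number of heads.

**Theorem 5.1 (Informal version of Theorem B.10).** *For every $L\ge1$ and every $B$ above an absolute constant,*

$$E(L,\infty,B)=\exp\big(-\exp(B^{\Theta(L^2)})\big).$$

The exponent $L^2$ has a simple source. Activations can grow to $B^{\Theta(L)}$, and each layer can then use them as a gain in its scores. The total gain is $B^{\Theta(L^2)}$. The lower bound uses analytic continuation through a strip whose width is the reciprocal of this gain. The construction converts the gain into precision by deconvolution.

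**Theorem 5.2 (Informal version of Theorem B.12).** *One attention layer with $H$ heads and norm $12(1+\ln H)$ achieves $\Omega(H)$ correct bits, and it cannot achieve more than $O(H\log^{10}(2H))$.*

## 6 Discussion and Limitations

Our floors are far below machine precision at practical sizes, so they do not explain the training plateaus reported by Liu et al. Theorem 4.1 shows that precise solutions exist when a model has a start token, one head per product, and enough positional coordinates. We do not show that training finds them, and our constructions use no normalization.

Two restrictions on MLPs are necessary. Theorem 3.1 cannot cover gated MLPs, since $\mathrm{SiLU}(x)y-\mathrm{SiLU}(-x)y=xy$. Theorem 5.1 cannot cover ReLU MLPs of unlimited width, since these approximate $x^2$ arbitrarily well at bounded norm.

At fixed width, our bounds on the best exponent $\kappa$ do not match: it lies between $2^{\Omega(L)}$ and $2^{O(L^2\log L)}$. The constructions in Section 5 also choose their own masks, and the deep one uses large offsets. All of our lower bounds hold for arbitrary masks and offsets.

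## References

- J.-G. Attali. Analytic regularity and approximation limits of coefficient-constrained shallow networks. arXiv:2601.04914, 2026.
- A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014, 2026.
- T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. arXiv:2104.08938, 2021.
- L. Dieci, B. Morini, A. Papini. Computational techniques for real logarithms of matrices. *SIAM J. Matrix Anal. Appl.* 17, 1996.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999, 2026.
- A. Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. *The Arnoldfest*, 1999. arXiv:math/9702229.
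- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, D. Papailiopoulos. Looped Transformers as programmable computers. *ICML*, 2023.
- P. Grohs, M. Trödler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.
- J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
- W. Huang, H. Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.
- G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23, 2013. arXiv:1112.0544.
- J. Liu, J. Grogan, O. Dugan, A. Rao, S. Arora, A. Rudra, C. Ré. Towards learning high-precision least squares algorithms with sequence models. *ICLR*, 2025. arXiv:2503.12295.
- D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49, 1999.
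- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21, 2021.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

# Appendix

Appendix A discusses related work. Appendix B states the cited tools and then proves the results of Sections 3, 4 and 5 in order.

## A Extended background

**Approximate multiplication.** Hu et al. (2025) prove universal approximation for softmax attention. Ching et al. (2026) approximate linear attention by two softmax layers followed by logarithmically many feedforward layers. Huang and Zhang (2026) obtain doubly exponential convergence from feedforward function composition. Our construction obtains such a rate from standard attention heads.

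**Lower bounds.** Petersen et al. (2021) show that approaching a function outside a fixed network class forces the weights to diverge. Theorem 3.1 gives a rate for this effect. Dooley et al. (2026) limit real-valued Transformers through their VC dimension. Attali (2026) uses holomorphic extensions to compare norm-bounded shallow networks with polynomial approximation. That comparison gives no obstruction when the target is itself a low-degree polynomial.

**Origins of our tools.** Using iterated Lie derivatives together with effective algebraic bounds is an idea found in Novikov and Yakovenko (1999). After rescaling, iteration (1) is Halley's classical method for the logarithm. Its multi-head version uses the Gauss–Legendre form of the Padé approximants to the logarithm (Dieci et al., 1996). Trefethen (2020) analyzes the loss of digits in analytic continuation along a strip. Grohs and Trödler (2026) also sharpen functions by iterating tanh.

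## B Theoretical results

### B.1 Notation and cited tools

The letter $C$ and all implicit constants in this appendix are absolute. The *length* $\operatorname{len}P$ of a polynomial is the sum of the absolute values of its coefficients.

**Theorem B.1 (Gabrielov, 1999, Theorem 3).** *Let $\xi$ be a polynomial vector field on $\mathbb C^n$ of degree at most $q$, where $q\ge1$. Let $P$ be a polynomial of degree at most $p$, where $p\ge n-1$. Suppose $\xi(z)\ne0$ and $P$ is not identically zero on the trajectory through $z$. Then its order of vanishing at $z$ along that trajectory is at most*

$$2^{2n-1}\sum_{k=1}^n[p+(k-1)(q-1)]^{2n}.$$

**Theorem B.2 (Jeronimo et al., 2013, Theorem 1, applied to each component).** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a compact set defined by $J$ polynomial equations and weak inequalities. Suppose these polynomials and $P$ have integer coefficients of absolute value at most $A$, and degrees at most an even integer $\delta$. If $P>0$ on $\Omega$, then*

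$$\min_\Omega P\ge\big(2^{4-n/2}\max\{A,2n+2J\}\,\delta^n\big)^{-n2^n\delta^n}.$$

We also use a standard sublevel estimate (Carbery et al., 1999).

**Lemma B.3.** *If $g$ is smooth and $|g^{(k)}|\ge\eta>0$ on a compact interval, with $k\ge1$, then the set where $|g|\le\epsilon$ has measure at most $2k(\epsilon/\eta)^{1/k}$.*

*Proof.* If the set has measure $\ell>0$, choose $t_0<\dots<t_k$ in it with $|t_i-t_j|\ge|i-j|\ell/k$. By the mean value theorem, the divided difference of $g$ at these points has absolute value at least $\eta/k!$. By its explicit formula, this absolute value is at most $\epsilon(2k/\ell)^k/k!$. ∎

### B.2 The floor for a model of finite size

**Theorem B.4.** *Let $T$ be one output coordinate of a Transformer of size $S$ and norm at most $B$. Let $f$ be the target of SQUARE, MULTIPLY or the gradient task. There is an absolute $C$ such that the following hold with $K=S^{CS}$ and $\kappa=S^{CS^2}$.*

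1. *The set $\{u\in\mathbb R^{N\times D}:T(u)=f(u)\}$ has measure zero.*
2. *For $u$ uniform on the cube and every $\epsilon>0$, $\ \Pr[\,|T(u)-f(u)|\le\epsilon\,]\le B^\kappa\epsilon^{1/K}$.*
3. *For $u$ uniform on the cube or standard Gaussian, $\ \mathbb E\,(T(u)-f(u))^2\ge B^{-\kappa}$.*

We first encode the model algebraically.

**Restricting to a line.** Choose a direction $w\in\{0,1\}^{N\times D}$ as follows. For a product, put ones at its factors. For entry $c$ of the gradient, put ones at $\mathbf A_{1c}$ and $\mathbf x_c$. Then $t\mapsto f(v+tw)$ is monic of degree two or three for every $v$.

If the entries of $v$ lie in $[-2,2]$, the coefficients of this polynomial are at most $27S$ in absolute value. We replace $B$ by the integer $\lceil27SB\rceil$, which affects only the final constant $C$.

**Freezing the ReLUs.** A forward pass evaluates at most $S$ ReLUs. Replace each evaluation by either the identity or zero. This gives at most $2^S$ *frozen* models, and at each input $T$ agrees with one of them. Fix a frozen model.

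**Introducing gate variables.** The remaining nonlinearities multiply values by gates of two kinds.

- A softmax gate is a vector $(\pi_j)_j$ with scores $(s_j)_j$. A smooth MLP activation is $y\pi_1$ for the softmax gate with scores $(ay+by^3,0)$.
- A normalization gate is $\lambda=(\epsilon_0+\|\bar y\|_2^2)^{-1/2}$. Both normalization layers have the form $y\mapsto\lambda\bar yW+b$ with $\bar y=yW'$. After the enlargement of $B$, the entries of $W$ and $W'$ are bounded by $B$.

Let $\theta$ list all weights and stabilizers, the activation constants, the entries of $v$, and the non-leading coefficients of $f(v+tw)$. Offsets are not included. Regard $t$, $\theta$ and the gates as independent variables. There are $n=O(S)$ of them.

Call a stream entry, a normalized entry, an MLP pre-activation or activation, or the output a *value*. Each layer forms its values in a bounded number of rounds of affine maps and multiplications by gates. Hence every value is an integer polynomial of degree $O(S)$ and length $S^{O(S)}$. Two values are never multiplied to form a value, so **every value has degree at most one in the variable $t$**.

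Scores also have degree $O(S)$ and length $S^{O(S)}$. Let $F$ be the output polynomial, and let $\Phi$ be $F$ minus the monic target polynomial.

**The vector field.** Set $\xi t=1$ and $\xi\theta=0$. In order of evaluation, define

$$
\xi\pi_j=\pi_j\Big(\xi s_j-\sum_k\pi_k\,\xi s_k\Big),\qquad
\xi\lambda=-\lambda^3\langle\bar y,\xi\bar y\rangle .
$$

This is well defined because $s_j$ and $\bar y$ involve only earlier gates. Each of the $O(L)$ rounds adds $O(S)$ to the degree and multiplies the length by $S^{O(S)}$. Thus the components of $\xi$ are integer polynomials of degree $O(S^2)$ and length $S^{O(S^2)}$.

Let $\Omega$ be the set defined by

$$
|t|\le1,\quad \|\theta\|_\infty\le B,\quad B\epsilon_0\ge1,\quad
\pi_j\ge0,\quad\sum_j\pi_j=1,\quad
\lambda\ge0,\quad\lambda^2(\epsilon_0+\|\bar y\|_2^2)=1,
$$

with the gate conditions imposed for every gate. It is closed and its coordinates are bounded by $B$, so it is compact. For any offsets, the forward pass of the frozen model along the line is a trajectory of $\xi$. This trajectory lies in $\Omega$ for $|t|\le1$.

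**Lemma B.5.** *For every $z\in\Omega$, the restriction of $\Phi$ to the trajectory through $z$ is not identically zero near $z$.*

*Proof.* Let $t_0$ be the $t$-coordinate of $z$. In order of evaluation, the trajectory is given by

$$
\pi_j(t)=\frac{\pi_j(t_0)e^{s_j(t)-s_j(t_0)}}{\sum_k\pi_k(t_0)e^{s_k(t)-s_k(t_0)}},\qquad
\lambda(t)=(\epsilon_0+\|\bar y(t)\|_2^2)^{-1/2}.
$$

These functions are real analytic and bounded on all of $\mathbb R$. Since $F$ has degree at most one in the variable $t$, it is $O(|t|)$ along the trajectory as $|t|\to\infty$. The target is monic of degree at least two. So $\Phi$ is a nonzero real analytic function on $\mathbb R$, and its germ at $t_0$ is nonzero. ∎

**Lemma B.6.** *There are integers $K_0=S^{O(S)}$ and $U=B^{S^{O(S^2)}}$ such that, everywhere on $\Omega$,*

$$\max_{0\le k\le K_0}|\xi^k\Phi|\ge2/U,\qquad \max_{0\le k\le K_0+1}|\xi^k\Phi|\le U.$$

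*Proof.* The field $\xi$ never vanishes, because $\xi t=1$. By Lemma B.5 and Theorem B.1, the order of vanishing of $\Phi$ at any point of $\Omega$ is at most some $K_0=S^{O(S)}$. Therefore

$$P=\sum_{k=0}^{K_0}(\xi^k\Phi)^2$$

is strictly positive on $\Omega$.

Applying $\xi$ to a polynomial $g$ adds $O(S^2)$ to its degree. It multiplies its length by at most $S^{O(S^2)}\deg g$. Hence $P$ and each $\xi^k\Phi$ with $k\le K_0+1$ have degree $S^{O(S)}$ and length at most $\exp(S^{O(S)})$. This gives the second inequality.

For the first, apply Theorem B.2 with $n,J=O(S)$, $\delta=S^{O(S)}$ and $\ln A\le S^{O(S)}+\ln B$. It yields $\ln(1/\min_\Omega P)\le S^{O(S^2)}\ln B$. Finally, $\max_{k\le K_0}|\xi^k\Phi|\ge\sqrt{P/(K_0+1)}$. ∎

*Proof of Theorem B.4.* On every line in direction $w$, the proof of Lemma B.5 shows that each frozen error is a nonzero analytic function. So $T=f$ at only countably many points of the line. Fubini's theorem gives part 1.

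For part 2, fix $v$ with entries in $[-2,2]$ and fix a frozen model. Along its forward pass, $\Phi^{(k)}(t)=\xi^k\Phi$. Cut $[-1,1]$ into $2U^2$ intervals of length $U^{-2}$. By Lemma B.6, each interval has an index $k\le K_0$ such that $|\Phi^{(k)}|\ge1/U$ throughout it.

Suppose $U\epsilon<1$. An interval with $k=0$ contains no point where $|\Phi|\le\epsilon$, and Lemma B.3 applies to the others. Summing over intervals and frozen models gives

$$
\big|\{t\in[-1,1]:|(T-f)(v+tw)|\le\epsilon\}\big|\le 2^S\cdot4K_0U^2(U\epsilon)^{1/K_0}. \tag{2}
$$

If $U\epsilon\ge1$, this holds trivially.

Write a point of the cube as $u=v+tw$, where $t$ is the first entry of $u$ in the support of $w$. This change of variables preserves volume. The entries of $v$ lie in $[-2,2]$, and $v$ ranges over a set of $(ND-1)$-dimensional volume at most $2^{ND}$. So the right side of (2) also bounds the probability in part 2.

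For part 3, choose $\epsilon$ so that the right side of (2) equals $1/2$. Then $\epsilon\ge B^{-S^{O(S^2)}}$, and the uniform MSE is at least $\epsilon^2/2$. On the cube, the Gaussian density is at least $3^{-ND}$ times the uniform density. Enlarging $C$ completes the proof. ∎

### B.3 Multiplication by residual correction

**Lemma B.7.** *For each $k\ge1$ there are $\gamma_1,\dots,\gamma_k>0$ and $b_1,\dots,b_k\in\mathbb R$ with*

$$\sum_r\gamma_r\le2(1+\ln k),\qquad |b_r|\le\ln(k(k+1)),$$

*such that $R_k(s)=\sum_r\gamma_r\tanh((s+b_r)/2)$ satisfies, for all real $s$,*

$$|s-R_k(s)|\le\frac{2|\tau|^{2k+1}}{1-\tau^2},\qquad\tau=\tanh(s/2). \tag{3}$$

*In particular, $|s-R_k(s)|\le|s|^{2k+1}/3$ for $|s|\le1$.*

*Proof.* Let $\zeta_r$ and $\alpha_r>0$ be the nodes and weights of the $k$-point Gauss–Legendre rule on $[-1,1]$. The rule is symmetric and exact through degree $2k-1$. Set $\gamma_r=\alpha_r/(1-\zeta_r^2)$, and define $b_r$ by $\tanh(b_r/2)=\zeta_r$. The addition formula gives

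$$\tanh\frac{s+b_r}2=\zeta_r+\frac{(1-\zeta_r^2)\tau}{1+\zeta_r\tau}.$$

By symmetry $\sum_r\gamma_r\zeta_r=0$. Hence

$$R_k(s)=\sum_r\frac{\alpha_r\tau}{1+\zeta_r\tau},\qquad\text{while}\qquad s=\int_{-1}^1\frac{\tau\,d\zeta}{1+\zeta\tau}.$$

Expand both in powers of $\tau$. Odd moments of $\zeta$ vanish in both, and even moments of order below $2k$ agree. All other even moments lie in $[0,2]$. This proves (3). The bound for $|s|\le1$ follows from $|\tau|\le|s|/2$.

Let $P_j$ be the Legendre polynomials, and put $I_j=\int_{-1}^1\frac{1-P_j(\zeta)}{1-\zeta}\,d\zeta$. Symmetry and exactness give $\sum_r\gamma_r=\sum_r\alpha_r/(1-\zeta_r)=I_k$. The Legendre recurrence can be written as

$$(j+1)(P_j-P_{j+1})=j(P_{j-1}-P_j)+(2j+1)(1-\zeta)P_j .$$

Dividing by $1-\zeta$ and integrating gives $(j+1)(I_{j+1}-I_j)=j(I_j-I_{j-1})$ for $j\ge1$. Since $I_0=0$ and $I_1=2$, we get $I_k=2\sum_{j\le k}1/j\le2(1+\ln k)$.

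Finally, $\sum_r(1-\zeta_r)^{-1}=P_k'(1)=k(k+1)/2$. By symmetry, $e^{|b_r|}\le2/(1-|\zeta_r|)\le k(k+1)$. ∎

The *local mask* lets token $i$ see only tokens $0$ and $i$. For $N=1$ it is the causal mask.

**Theorem B.8.** *Let $L,H\ge1$, $\beta\ge2$ and $\nu=2H+1$. In each setting below, there is a Transformer with $L$ layers and $H$ heads such that*

$$|T(u)_i-x_iy_i|\le\beta^{\,1-\nu^L}\qquad\text{for all }i\ge1\text{ and all }u\text{ in the cube.}$$

*(a) With the local mask, the model is attention-only, has $d=5$, and has norm at most $6\beta(1+\ln H)$.*

*(b) With the causal mask or no mask, the model has $d=2N+5$, ReLU MLPs of width $N$, and norm $O\big(\beta\ln(2H)+N+H\ln(NH\beta)\big)$.*

*Neither model uses offsets other than its mask.*

*Proof.* (a) Embed token $i$ as $(x_i,y_i,z_i,1,o_i)$, where $z_i=0$ and $o_i$ is the indicator of $i=0$. Take the coefficients of Lemma B.7 with $k=H$. Head $r$ has scores

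$$s^r_{ij}=\beta^{-1}(x_iy_j+z_io_j)-b_ro_j$$

and writes the value $\beta\gamma_r(1-2o_j)$ to the $z$-coordinate. The readout is $z_i$. The norm bound follows from Lemma B.7.

Fix $i\ge1$, and let $e_l$ be $(x_iy_i-z_i)/\beta$ after layer $l$. In layer $l$ we have $s^r_{ii}-s^r_{i0}=e_{l-1}+b_r$. So head $r$ outputs $\beta\gamma_r\tanh((e_{l-1}+b_r)/2)$, and

$$e_l=e_{l-1}-R_H(e_{l-1}),\qquad |e_l|\le\tfrac13|e_{l-1}|^\nu. \tag{4}$$

Since $|e_0|\le1/\beta$, induction gives $|e_l|\le\beta^{-\nu^l}$.

(b) Put $\mu_l=\nu^l\ln(17NH\beta)$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Append the two blocks $\mu_1\mathbf e_i$ and $\mathbf 1-\mathbf e_i$ to token $i\ge1$, and append zeros to the start token. Each MLP adds $(\nu-1)$ times the ReLU of the first block to that block. The first block therefore equals $\mu_l\mathbf e_i$ on entering layer $l$.

From each score, subtract the inner product of the query's first block and the key's second block. This subtracts zero for $j\in\{0,i\}$ and $\mu_l$ otherwise.

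Every other token now has score at most $s^r_{ii}+1-\mu_l$. Their total attention weight is thus at most $N\exp(1-\mu_l)$. This changes an average of values $\pm1$ by at most twice as much. So the update of $e_l$ in (4) is perturbed by at most

$$4(1+\ln H)\,N\exp(1-\mu_l)\le11NH\,(17NH\beta)^{-\nu^l}\le\tfrac23\beta^{-\nu^l}.$$

The induction $|e_l|\le\beta^{-\nu^l}$ still closes. The additions contribute $O(N+\mu_1)$ to the norm. ∎

Several products per token can be computed with separate heads and coordinates, at the same norm.

**Remark B.9.** Take $H=1$ and $\beta=2$ in part (a), which is iteration (1).

- If each layer perturbs $e_l$ by at most $\eta\le1/10$, then (4) gives $|e_l|\le2^{-3^l}+2\eta$ by induction. The effect of rounding is therefore independent of depth.
- On SQUARE, the error is at most $|x_i|^{2\cdot3^L}$. So part 2 of Theorem B.4 needs $K\ge2\cdot3^L$, and it provides $K=2^{O(L\log(2L))}$ at fixed width.

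### B.4 Matching bounds at unlimited size

**Theorem B.10.** *There are absolute constants $B_0$ and $C$ such that, for all $L\ge1$ and $B\ge B_0$,*

$$\exp\big(-\exp(B^{CL^2})\big)\ \le\ E(L,\infty,B)\ \le\ \exp\big(-\exp(B^{L^2/36})\big).$$

*The lower bound holds at each output position separately.*

#### B.4.1 Lower bound

Consider a model with uniform error $\epsilon\le1$ at position $i$. Set $x_i=y_i=t$, and set all other inputs to zero. Let $F(t)$ be the output and put $\Phi(t)=F(t)-t^2$.

**A point of large error.** Put $G=B^2(1+B)^L$ and $R=4G$. For real $t$, each layer multiplies the largest absolute stream entry by at most $1+B$. So all stream entries and $F(t)$ are at most $G(1+|t|)$ in absolute value. In particular,

$$|\Phi(R)|\ge R^2/2\ge1. \tag{5}$$

**Holomorphic extension.** Put $Y=R^2$, $\Lambda=50B^2Y^2$ and $\rho=\Lambda^{-L-1}$. Fix $t_0\in[0,R]$, where all stream entries are bounded by $Y$. For complex $t$ with $|t-t_0|<\rho$, let $\Delta_l$ be the largest change in a stream entry after layer $l$. Then $\Delta_0\le B\rho$.

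Suppose $\Delta_l\le B/\Lambda$. Each score of the next layer changes by at most $\delta=3BY\Delta_l\le1/4$. If the scores in a row change by $\delta_j$, its weights become

$$\pi_j'=\frac{\pi_je^{\delta_j}}{\sum_k\pi_ke^{\delta_k}}.$$

Since $|e^{\delta_j}-1|\le2\delta$, the denominator has modulus at least $1/2$, and $\sum_j|\pi'_j-\pi_j|\le8\delta$. The layer is therefore holomorphic in $t$, and

$$\Delta_{l+1}\le\Delta_l+B\big(\Delta_l+8\delta(Y+1)\big)\le\Lambda\Delta_l.$$

By induction, $\Delta_l\le B\Lambda^{l-L-1}\le B/\Lambda$ for all $l\le L$. Thus $\Phi$ is holomorphic on the disc, and $|\Phi|\le A:=4BY$ there.

**Propagating smallness.** The two-constants theorem provides an absolute $\vartheta\in(0,1)$ with the following property. If $g$ is holomorphic on the unit disc, $|g|\le1$, and $|g|\le\eta\le1$ on $[-1/2,0]$, then $|g|\le\eta^\vartheta$ on $[0,1/2]$.

Apply this to $\Phi/A$ on the discs of radius $\rho$ centered at $0,\rho/2,\rho,\dots$. We reach $R$ after $J=\lceil2R/\rho\rceil$ steps. By (5), $1/A\le(\epsilon/A)^{\vartheta^J}$, so $\ln(1/\epsilon)\le\vartheta^{-J}\ln A$. Since $J=B^{O(L^2)}$ and $A=B^{O(L)}$, the lower bound follows. ∎

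#### B.4.2 Upper bound

The key step writes a very steep tanh exactly as a bounded mixture of shifts of an iterated tanh.

**Lemma B.11.** *Let $\Gamma\ge5$ and $n\ge1$. Put $\varphi(y)=\tanh(\Gamma y)$, $g=\varphi^{\circ n}\circ\tanh$ and $\beta=32(\Gamma/2)^{1-n}$. There is a real function $\psi$ with $\|\psi\|_{L^1}\le C$ such that*

$$\tanh\frac{y}{2\beta}=\int_{\mathbb R}g(y-c)\,\psi(c)\,dc\qquad\text{for all }y\in\mathbb R.$$

*Proof.* **Concentration of $g'$.** Put $a=\Gamma/2$. For $y\ge0$ we have $\tanh y\ge\frac12\min(y,1)$. Induction gives $\varphi^{\circ j}(\tanh y)\ge\frac12\min(a^jy,1)$. The map $\varphi$ sends $[1/2,1]$ into itself, with derivative at most $4\Gamma e^{-\Gamma}\le a^{-2}$ there. Consequently,

$$
g(\infty)-g(y)\le
\begin{cases}
a^{-2(n-j)}&\text{if }y\ge a^{-j},\ 1\le j\le n,\\
a^{-2n}(1-\tanh y)&\text{if }y\ge1.
\end{cases}
$$

Splitting the integral at the points $a^{-j}$ gives

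$$\int_0^\infty(g(\infty)-g)\le a^{-n}+\sum_{j=1}^na^{1+j-2n}+a^{-2n}\le4a^{1-n}.$$

Let $p=g'/(2g(\infty))$, which is an even probability density. Since $g(\infty)\ge1/2$, we have $\int|y|\,p(y)\,dy\le\rho:=8a^{1-n}$. Its Fourier transform $\hat p(\omega)=\int p(y)e^{-i\omega y}dy$ is real and even, and

$$|\hat p'|\le\rho,\qquad 1-\rho|\omega|\le\hat p(\omega)\le1. \tag{6}$$

**A lower bound on $\hat p$ at all frequencies.** The function $\tanh$ maps the right half-plane holomorphically into itself, and hence so does $g$. Also, $g$ is real and bounded on the positive axis. The Herglotz representation therefore has no linear term and no atom at zero. It reads

$$g(y)=\int_{(0,\infty)}\frac{y}{y^2+s^2}\,d\sigma(s)$$

for a positive measure $\sigma$. By oddness, this holds for all real $y$.

The integrand has Fourier transform $-i\pi\operatorname{sgn}(\omega)e^{-s|\omega|}$. We may transform under the integral in the sense of distributions, because the $\sigma$-integral of its absolute value is $|g(y)|\le1$. For $\omega>0$ this gives

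$$\ell(\omega):=\frac{\hat p(\omega)}{\omega}=\frac{\pi}{2g(\infty)}\int e^{-s\omega}\,d\sigma(s).$$

By Hölder's inequality, $\ell$ is log-convex.

Put $\omega_0=1/(4\rho)$. By (6), $\ell(\omega_0)\le1/\omega_0$ and $\ell(2\omega_0)\ge1/(4\omega_0)$. Log-convexity then gives $\ell(\omega)\ge(4/\omega_0)4^{-\omega/\omega_0}$ for $\omega\ge2\omega_0$. Using (6) for $|\omega|\le2\omega_0$, we conclude that

$$\hat p(\omega)\ge\tfrac12e^{-6\rho|\omega|}\qquad\text{for all }\omega. \tag{7}$$

**Deconvolution.** Note that $\beta=4\rho$. The logistic density $q(y)=\frac12\frac{d}{dy}\tanh\frac y{2\beta}$ has transform $\hat q(\omega)=\pi\beta\omega/\sinh(\pi\beta\omega)$. Set $\chi(s)=\hat q(s/\rho)/\hat p(s/\rho)$. By (6) and (7),

$$|\chi(s)|+|\chi'(s)|\le C(1+|s|)\,e^{-(4\pi-12)|s|}.$$

Since $4\pi>12$, the $L^2$ norms of $\chi$ and $\chi'$ are bounded by an absolute constant. By Plancherel and Cauchy–Schwarz, so is the $L^1$ norm of the inverse transform of $\chi$. Dilating $\chi$ does not change this norm.

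Hence $q=p*\psi_0$ for a real $\psi_0$ with $\|\psi_0\|_{L^1}\le C$ and $\int\psi_0=1$. Take $\psi=\psi_0/g(\infty)$. The two sides of the claimed identity have the same derivative, and both tend to $1$ at $+\infty$. ∎

*Proof of the upper bound in Theorem B.10.* For $L\le4$, use one layer of Theorem B.8(a) with $\beta=2$ and $H=\lfloor e^{B/12-1}\rfloor$, and set the other layers to zero. The norm is at most $B$. For large $B$, the error $4^{-H}$ is at most $\exp(-\exp\sqrt B)$, which suffices.

For $L\ge5$, put $n=\lfloor(L-1)/2\rfloor$ and $\Gamma=B^n$. Take $g$ and $\beta$ from Lemma B.11. Since $n\ge\max(2,L/3)$, for $B\ge64$ we have

$$1/\beta\ge B^{n(n-1)/2}\ge B^{L^2/36}.$$

**Approximating the identity.** Let $X=e^{1/\beta}$ and $k=\lceil X^3\rceil$. For $|y|\le1$ we have $|\tanh(y/2\beta)|\le1-1/X$. So (3) gives

$$|y-\beta R_k(y/\beta)|\le2Xe^{-2X^2}<e^{-X}.$$

The function $\beta R_k(y/\beta)$ is a combination of shifts of $\tanh(y/2\beta)$, with total weight at most $2\beta(1+\ln k)\le10$. By Lemma B.11, it equals $\int g(y-c)\,d\mu(c)$ for a signed measure $\mu$ of total variation at most $10C$.

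Since $g$ is bounded and uniformly continuous, we can replace $\mu$ by finitely many atoms, with no larger total variation and an arbitrarily small change in the integral. This gives finitely many coefficients $a_c$ with

$$\sum_c|a_c|\le10C,\qquad\Big|y-\sum_ca_c\,g(y-c)\Big|\le e^{-X}\quad\text{for }|y|\le1. \tag{8}$$

**Building the model.** Keep the coordinates $x_i,y_i,1,o_i$ of Theorem B.8, and add a second copy of $o_i$.

1. In each of the first $n$ layers, a head attending only to its own token multiplies this copy by $B$. The copy becomes $\Gamma o_i$.
2. The next layer has one head for each atom $c$. It uses the local mask, scores $2x_iy_j$, offset $M_{i0}=2c$, and values $1-2o_j$. It writes $\tanh(x_iy_i-c)$ to a fresh coordinate.
3. Each of the next $n$ layers also has one head per atom, with the local mask and the same values. If $w_i$ is that atom's latest coordinate, the head uses scores $-2w_i\cdot(\Gamma o_j)$. It writes $\tanh(\Gamma w_i)$ to a fresh coordinate.

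These $2n+1\le L$ layers have norm at most $B$, because the factor $\Gamma$ is stored in the stream. They compute $g(x_iy_i-c)$ for every atom $c$ and every $i\ge1$. The readout with coefficients $a_c$ has norm at most $B$ once $B_0\ge10C$. By (8), the error is at most $\exp(-e^{1/\beta})$. ∎

### B.5 The number of heads in one layer

**Theorem B.12.** *For all $H\ge1$ and $B\ge12(1+\ln H)$,*

$$2H\ln\frac{B}{6(1+\ln H)}\ \le\ \ln\frac1{E(1,H,B)}\ \le\ CHB^9\ln B.$$

*The right inequality holds for every $B\ge2$.*

*Proof.* The left inequality is Theorem B.8(a) with $L=1$ and $\beta=B/(6(1+\ln H))$.

For the right inequality, keep $\epsilon$, $\Phi$, $G$ and $R$ from Appendix B.4.1. Now $R\le6B^3$. Shift the offsets in row $i$ of each head so that $\sum_je^{M^r_{ij}}=1$, which does not change the model. Define

$$Z(t)=\prod_{r=1}^H\sum_j\exp\big(s^r_{ij}(t)+M^r_{ij}\big).$$

Multiplying by $Z$ clears every denominator, so $Z\Phi$ is entire. For complex $t$, each score has modulus at most $B^3(1+|t|)^2$. Hence

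$$|Z(t)\Phi(t)|\le\big(G(1+|t|)+|t|^2\big)\,e^{HB^3(1+|t|)^2},$$

and $|\ln Z(t)|\le HB^3(1+|t|)^2$ for real $t$. Together with (5), this gives some $J=O(HB^9)$ such that

$$
|Z\Phi|\le e^J\ \text{ for }|t|\le3R,\qquad
|Z\Phi|\le\epsilon e^J\ \text{ on }[-1,1],\qquad
|Z(R)\Phi(R)|\ge e^{-J}.
$$

Apply Hadamard's three-circles theorem to $\zeta\mapsto(Z\Phi)\big((\zeta+\zeta^{-1})/2\big)$ on $1\le|\zeta|\le4R$. The inner circle maps onto $[-1,1]$, and the outer circle maps into $|t|\le3R$. The point $R$ has a preimage of modulus between $1$ and $2R$. Therefore

$$e^{-J}\le e^J\epsilon^{1/\log_2(4R)},$$

so $\ln(1/\epsilon)\le2J\log_2(4R)=O(HB^9\ln B)$. ∎
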